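# A Short Proof that Read-k-Satisfy-j DNF is Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A DNF formula is Read-k-Satisfy-j (RkSj) if no variable occurs in it more than $k$ times and no assignment satisfies more than $j$ of its terms. Aizenstein, Blum, Khardon, Kushilevitz, Pitt and Roth proved that for $kj = O(\frac{\log n}{\log\log n})$ such formulas on $n$ variables can be learned in randomized polynomial time from membership queries and DNF equivalence queries. We give a simpler, self-contained proof. The original algorithm locates the missing literals of a term by random sampling. Ours reads them off the negative counterexamples, each of which narrows the search for one missing literal to fewer than $2kj$ possibilities.

**Keywords:** DNF, exact learning, membership queries, sensitivity.

## 1 Introduction

The problem of learning formulas in disjunctive normal form (DNF) goes back to Valiant [Val84], and much of the work on it concerns subclasses. Aizenstein et al. [ABK+98] studied the subclass obtained by combining two restrictions: each variable is read at most $k$ times, and each assignment satisfies at most $j$ terms. Their main theorem is that these *RkSj* formulas are learnable in polynomial time when $kj = O(\frac{\log n}{\log\log n})$.

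We reprove this theorem (Theorem 10) with the same queries, the same hypothesis class and the same range of $k$ and $j$.

Both proofs use a positive counterexample to find all but $O(kj)$ literals of a term of the target. The difficulty is to find the remaining ones without trying $n^{O(kj)}$ possibilities. In [ABK+98] this is done by sampling a pool of literals and enumerating its small subsets. An isoperimetric bound on the density of negative examples shows that the pool contains the right literals. A count of the short terms and a tail estimate for the long ones show that the pool is small.

None of this is needed. We put the incomplete term into the hypothesis as it stands, and wait until a negative counterexample satisfies it. We then move the counterexample toward the positive example that produced the term, one bit at a time, for as long as it can be kept negative. The two examples now differ in fewer than $2kj$ positions, and one of these carries a missing literal. We try them all. This step is deterministic, and the whole proof rests on a single counting lemma.

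We work in Angluin's query model [Ang88]. There is an unknown target formula $F$, and the learner is given $n$, $k$ and $j$. A *membership query* returns the value of $F$ at a chosen assignment. An *equivalence query* submits a DNF formula $H$, which need not be RkSj. The reply is "yes" if $H \equiv F$, and otherwise it is a *counterexample* $z$ with $H(z) \ne F(z)$. The choice of $z$ may depend on everything that has happened so far. Given $0<\delta<1$, the learner must output a DNF formula equivalent to $F$ with probability at least $1-\delta$.

Section 2 describes earlier results and Section 3 fixes notation. Section 4 contains the counting lemma, and Section 5 contains the algorithm and its analysis. Section 6 records where the ideas come from.

## 2 Related results

**RkSj DNF** Aizenstein and Pitt [AP92] learned this class for constant $k$ and $j$. Blum et al. [BKK+94] reached $kj = O(\frac{\log n}{\log\log n})$, and [ABK+98] combines the two papers. We know of no later simplification of that proof.

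**Satisfy-j DNF** Beimel et al. [BBB+00] learn satisfy-$j$ DNF in polynomial time for constant $j$, with no bound on the number of reads. Their hypotheses are multiplicity automata. Here $j$ may grow with $n$, and the hypotheses must be DNF formulas.

**DNF with few terms** Blum and Rudich [BR92] learn $s$-term DNF in time $\mathrm{poly}(n,2^s)$. Alman, Nadimpalli, Patel and Servedio [ANPS25] improve this to $\mathrm{poly}(n)\cdot 2^{\tilde O(\sqrt s)}$, using threshold functions as hypotheses. These bounds do not give the theorem, since an RkSj formula can have $n^{\Omega(1)}$ terms even for $k=2$ and $j=1$ [ABK+98].

No result from this section is used in the proof.

## 3 Preliminaries

A *term* is a conjunction of literals over $x_1,\dots,x_n$, the empty term being true. We write $\mathit{vars}(t)$ for the set of indices of the variables in a term $t$. A DNF formula is viewed as a set of terms, the empty set being false. Throughout, $F$ is an RkSj formula with $k,j\ge 1$, and
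$$d = 2kj.$$
Since $F$ is read-$k$ and has at most one empty term, its number of terms $s$ is at most $kn+1$.

For an example $a\in\{0,1\}^n$, let $a[i]$ be its $i$th bit and let $a^i$ be $a$ with that bit flipped. Let $T(a)$ be the set of terms of $F$ that $a$ satisfies, so that $|T(a)|\le j$. The example is *positive* if $T(a)\neq\emptyset$ and *negative* otherwise.

For $S\subseteq\{1,\dots,n\}$, let $a|_S$ be the term satisfied by exactly those examples that agree with $a$ on $S$. Every $t\in T(a)$ is equal to $a|_{\mathit{vars}(t)}$.

## 4 Properties of RkSj DNF formulas

Flipping a bit of a positive example can bring in a new term. If it does not, then it falsifies all, some or none of the satisfied terms. We name the cases that matter.

**Definition 1** *For any example $a$, let $Y(a)=\{i : T(a^i)\not\subseteq T(a)\}$. For a positive example $a$, let $\mathit{sens}(a)=\{i : T(a^i)=\emptyset\}$, and say that $i$* shrinks *$a$ if $\emptyset\ne T(a^i)\subsetneq T(a)$. A positive example is* useful *if no index shrinks it.*

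The learner can compute $\mathit{sens}(a)$ with $n$ membership queries. The other notions appear only in the analysis.

**Lemma 2** *For every example $a$ we have $|Y(a)|<d$.*

**Proof:** For each $i\in Y(a)$ fix a term $t_i\in T(a^i)\setminus T(a)$. Exactly one literal of $t_i$ is false under $a$, and it has index $i$. In particular the terms $t_i$ are distinct.

Start with $Z=Y(a)$ and $I=\emptyset$, and repeat the following while $Z\neq\emptyset$. The variables indexed by $Z$ occur at most $k|Z|$ times in $F$, so some $i\in Z$ has $|\mathit{vars}(t_i)\cap Z|\le k$. Add this $i$ to $I$, and delete from $Z$ every $h$ such that $h\in \mathit{vars}(t_i)$ or $i\in \mathit{vars}(t_h)$. Each condition holds for at most $k$ members of $Z$, and both hold for $h=i$, so at most $2k-1$ indices are deleted.

At the end, $\mathit{vars}(t_i)\cap I=\{i\}$ for every $i\in I$. Flipping all the bits of $a$ indexed by $I$ therefore satisfies all the terms $t_i$ with $i\in I$. Hence $|I|\le j$, and $|Y(a)|\le(2k-1)|I|<d$. ∎

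**Corollary 3** *If $a$ is useful and $t\in T(a)$, then $\mathit{sens}(a)\subseteq \mathit{vars}(t)$ and $|\mathit{vars}(t)\setminus \mathit{sens}(a)|<d$.*

**Proof:** We have $i\in \mathit{vars}(t)$ if and only if $t\notin T(a^i)$, which gives the inclusion. An index of $\mathit{vars}(t)$ outside both $\mathit{sens}(a)$ and $Y(a)$ would shrink $a$. Thus $\mathit{vars}(t)\setminus \mathit{sens}(a)\subseteq Y(a)$, and Lemma 2 applies. ∎

## 5 The Learning Algorithm

The algorithm (Figure 1) keeps a list $L$ of *candidates*. A candidate is a pair $(a,S)$, where $a$ is a positive example and $S\supseteq \mathit{sens}(a)$. Its *depth* is $|S\setminus \mathit{sens}(a)|$. The hypothesis is always the DNF formula
$$H=\bigvee_{(a,S)\in L} a|_S .$$
A positive counterexample creates one candidate of depth $0$. A negative counterexample replaces one candidate by a few candidates that are one level deeper. The two procedures involved are given in Sections 5.1 and 5.2.

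> **Algorithm** *Learn*:
>
> 1. Let $L$ be the empty list.
> 2. Ask an equivalence query on $H$. If the reply is "yes", output $H$ and halt. Otherwise let $z$ be the counterexample.
> 3. If $z$ is positive, let $a \leftarrow \mathit{walk}(z)$ and add $(a,\mathit{sens}(a))$ to $L$.
> 4. If $z$ is negative, remove from $L$ one candidate $(a,S)$ such that $z$ satisfies $a|_S$. If its depth is less than $d$, add $(a,S\cup\{i\})$ to $L$ for every $i\in \mathit{block}(a,z)$.
> 5. Return to Step 2.

Figure 1: The Algorithm *Learn*

### 5.1 Producing terms

> **Procedure** *block*$(a,z)$:
>
> 1. Let $b\leftarrow z$.
> 2. While some $i$ has $b[i]\ne a[i]$ and $F(b^i)=0$, let $b\leftarrow b^i$.
> 3. Return $\{i : b[i]\neq a[i]\}$.

Figure 2: The Procedure *block*

Each flip brings $b$ closer to $a$, so the procedure makes $O(n^2)$ membership queries.

**Claim 4** *Let $(a,S)$ be a candidate, let $z$ be a negative example satisfying $a|_S$, and let $B=\mathit{block}(a,z)$. Then $B\cap S=\emptyset$, $|B|<d$, and $B$ meets $\mathit{vars}(t)$ for every $t\in T(a)$.*

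**Proof:** Throughout the procedure $b$ is negative and agrees with $a$ on $S$. In particular $B\cap S=\emptyset$. When the loop ends, $b^i$ is positive for every $i\in B$. Thus $B\subseteq Y(b)$, and $|B|<d$ by Lemma 2. Finally, a term $t\in T(a)$ is satisfied by $a$ and not by $b$, so these examples differ somewhere in $\mathit{vars}(t)$. ∎

**Definition 5** *A candidate $(a,S)$* guards *a term $t\in F$ if $a$ is useful, $t\in T(a)$ and $S\subseteq \mathit{vars}(t)$. The term is* guarded *if some candidate in $L$ guards it.*

**Claim 6** *A guarded term implies $H$, and it remains guarded after every later iteration.*

**Proof:** Let $(a,S)\in L$ guard $t$. Then $t=a|_{\mathit{vars}(t)}$ implies $a|_S$, which implies $H$. Suppose that Step 4 removes $(a,S)$. Its depth is less than $d$ by Corollary 3, so *block* is called. By Claim 4 the returned set contains some $i\in \mathit{vars}(t)$, and the new candidate $(a,S\cup\{i\})$ guards $t$. ∎

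### 5.2 Finding a useful example

We take a random walk on the positive examples and stop it at a random time. This is the only use of randomness.

> **Procedure** *walk*$(z)$:
>
> 1. Let $a\leftarrow z$.
> 2. Draw $i$ uniformly from $\{0,1,\dots,n\}$. If $i=0$, return $a$.
> 3. If $F(a^i)=1$, let $a\leftarrow a^i$. In either case, return to Step 2.

Figure 3: The Procedure *walk*

A call makes $n+1$ draws in expectation. It *succeeds* if it returns a useful example $a$ with $T(a)\subseteq T(z)$.

**Claim 7** *For every positive example $z$, the call $\mathit{walk}(z)$ succeeds with probability at least $(d+1)^{-|T(z)|}\ge (d+1)^{-j}$.*

**Proof:** We use induction on $|T(z)|$. When the walk is at $a$, classify the possible draws as follows.

- The *good* draws are the indices that shrink $a$, together with $0$ if $a$ is useful.
- The *bad* draws are the indices in $Y(a)$, together with $0$ if $a$ is not useful.
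- The other draws are *neutral*. They may move $a$, but they leave $T(a)$ unchanged.

Wherever the walk is, at least one draw is good, by the definition of usefulness, and at most $d$ are bad, by Lemma 2. So at every step, whatever the history, a bad draw is at most $d$ times as likely as a good one. Since $0$ is never neutral, a non-neutral draw occurs with probability one. Summing over the step at which this first happens, we see that the first non-neutral draw is good with probability at least $1/(d+1)$.

If that good draw is $0$, the call succeeds. Otherwise the walk moves to a positive example $a$ with $T(a)\subsetneq T(z)$, which is possible only when $|T(z)|>1$. From there it behaves as a fresh call $\mathit{walk}(a)$, which by induction succeeds with probability at least $(d+1)^{-(|T(z)|-1)}$. Success of that call is also success of the original one. ∎

### 5.3 Final analysis

**Claim 8** *The expected number of calls to walk in a run of Learn is at most $s(d+1)^j$.*

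**Proof:** A positive counterexample $z$ has $H(z)=0$, so by Claim 6 no term of $T(z)$ is guarded. If $\mathit{walk}(z)$ succeeds and returns $a$, then by Corollary 3 the candidate $(a,\mathit{sens}(a))$ guards every term of the nonempty set $T(a)\subseteq T(z)$. Guarded terms stay guarded, so at most $s$ calls succeed in any run. Each call uses fresh draws, and Claim 7 gives
$$s\;\ge\;\sum_{m\ge1}\mathbf{Prob}[\text{an $m$th call is made and succeeds}]\;\ge\;(d+1)^{-j}\sum_{m\ge1}\mathbf{Prob}[\text{an $m$th call is made}].$$
The last sum is the expected number of calls. ∎

**Claim 9** *As long as Learn has called walk at most $N$ times, it has created at most $Nd^d$ candidates and received at most $Nd^d$ negative counterexamples.*

**Proof:** Regard the candidates added in Step 4 as children of the candidate removed there. The candidates then form at most $N$ trees, with roots created in Step 3. By Claim 4, a candidate has at most $d-1$ children, each one level deeper than itself. No depth exceeds $d$, so each tree has at most $\sum_{r=0}^{d}(d-1)^r\le d^d$ nodes. Each negative counterexample removes a different node from $L$. ∎

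**Theorem 10** *There is an algorithm, using membership queries and DNF equivalence queries, that for every RkSj formula $F$ and every $0<\delta<1$ outputs a DNF formula equivalent to $F$ with probability at least $1-\delta$. Its running time is $\mathrm{poly}(n)\cdot(2kj)^{O(kj)}\cdot\lceil\log_2\frac1\delta\rceil$. In particular, for $kj=O(\frac{\log n}{\log\log n})$ the running time is $\mathrm{poly}(n,\log\frac1\delta)$.*

**Proof:** Let $M=2(n+1)(kn+1)(d+1)^j$. Each call to *walk* makes $n+1$ draws in expectation, whatever preceded it. By Claim 8, the expected total number of draws in a run of *Learn* is therefore at most $M/2$. Abandon the run if it is about to exceed $M$ draws. By Markov's inequality this happens with probability at most $1/2$.

Every call makes at least one draw, so the truncated run completes at most $M$ calls. By Claim 9 it has $O(Md^d)$ iterations, and its hypotheses have at most $Md^d$ terms. It thus ends within time $\mathrm{poly}(n,Md^d)=\mathrm{poly}(n)\cdot d^{O(d)}$. Unless it is abandoned, it ends with the reply "yes".

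Make up to $\lceil\log_2\frac1\delta\rceil$ such runs with fresh draws, stopping at the first "yes". All of them are abandoned with probability at most $\delta$. Finally, if $d=O(\frac{\log n}{\log\log n})$ then $d\log d=O(\log n)$, so $d^{O(d)}$ is polynomial in $n$. ∎

When $j=1$ every positive example is useful, and Step 3 may simply take $a=z$. Thus read-$k$ disjoint DNF with $k=O(\frac{\log n}{\log\log n})$ is learned *deterministically* in polynomial time with DNF hypotheses. The extension to $kj=O(\log n)$, raised in [ABK+98], is not settled by our argument.

## 6 Bibliographic Remarks

The closest work is [ABK+98], whose statements we number as in the manuscript of December 20, 1995. Our Theorem 10 contains its Theorem 19. Lemma 2 is its Lemma 4, with a condensed form of the same greedy proof, and Corollary 3 follows the reasoning of its Property 2 and Lemma 8.

The search for a useful example by a walk with good, bad and neutral moves also comes from [ABK+98], which builds on [BR92]. We changed the definition of usefulness and made stopping one of the moves. The resulting bound on the success probability is weaker but sufficient, and Claim 7 replaces Lemma 12 and Claims 15 and 16 of that paper. The main change is Section 5.1, which replaces its sampling procedure, its Lemmas 10 and 11, and its Claims 13 and 14.

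The ingredients of Section 5.1 are known from other settings. The size bound in Claim 4 is Nisan's observation that a minimal sensitive block is no larger than the sensitivity of the function [Nis91]. Moving a counterexample toward a fixed assignment is standard in query learning [Ang88, Bsh95]. Specializing a conjunction in several ways after a negative example goes back to Mitchell [Mit82], and the branching is the usual bounded search tree for hitting sets [DF99].

Alman et al. [ANPS25] also start from incomplete terms, which they call stems, and use negative examples to collect further variables for them. They do so by searching a noised version of the target, and they combine the variables with Winnow.
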